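\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Vol}{{\rm Vol}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Petz-type Theorem for Volumes and the Uncertainty Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
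\maketitle

\begin{abstract}
Let $\rho$ be a faithful density matrix and let $A_1,\dots,A_N$ be observables. The
dynamical uncertainty principle bounds $\det\{\Cov_\rho(A_h,A_j)\}$ from below by the
squared volume that the vectors $i[\rho,A_j]$ span in a quantum Fisher information.
These volumes decrease under channels, and we ask which other volumes do.

Among volumes whose square is a polynomial in the $N$ vectors, we characterize the monotone
ones for every $N$. The case $N=1$ is Petz's theorem. For $N=2$ they correspond, after
normalization, to the positive functions
\[
F(x,y)=F(y,x)=xyF(x^{-1},y^{-1}),\qquad F(1,1)=1,
\]
that are operator monotone in each variable. The Bures area is not the smallest of them:
the optimal universal lower bound is the Bures area times $1/\sqrt2$. A sequence of monotone
volumes, one for each $N$, that is multiplicative on independent systems must be a Moore
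determinant over the quaternions or the split quaternions. It comes from a quantum Fisher
information exactly when it is invariant under transposition of direct summands. Each
monotone volume obeys a sharp uncertainty principle, whose coefficients depend on the ratio
of the extreme eigenvalues of $\rho$.
\smallskip

\noindent 2020 {\sl Mathematics Subject Classification.} Primary 62B11, 81P45; Secondary 47A63, 15A72.

\noindent {\sl Key words and phrases.} Monotone volume, quantum Fisher information, operator
monotone functions, Moore determinant, uncertainty principle.
\end{abstract}

\section{Introduction}

Let $v_1,\dots,v_N$ be vectors of a real vector space. A scalar product $g$ assigns to them
the squared volume $\det\{g(v_h,v_j)\}$. This is a polynomial in the vectors, and it is
multiplied by $(\det L)^2$ when they are recombined by a matrix $L$. For $N=1$ a polynomial
with this property is just a quadratic form. For $N\ge2$ it need not be a Gram determinant,
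so that one can measure areas and volumes without measuring lengths.

In classical statistics nothing is gained from this freedom. The Fisher information is, up to
a constant, the only metric that decreases under Markov maps \cite{Chentsov}. The description
of invariant tensors in \cite{SAJL} leads to the same conclusion for its determinant (see
Remark \ref{norm}).

For density matrices, Petz \cite{Petz} showed that there is one monotone metric
$\langle\cdot,\cdot\rangle_{\rho,f}$ for each $f$ in the class $\cF_{op}$ of symmetric
normalized operator monotone functions. Write $\Vol^f_\rho$ for the corresponding volume.
Gibilisco, Imparato and Isola \cite{GII}, and Andai \cite{Andai}, proved the dynamical
uncertainty principle
\begin{equation}\label{dyn}
\det\{\Cov_\rho(A_h,A_j)\}\ \ge\ \Big(\frac{f(0)}2\Big)^N
\Vol^f_\rho(i[\rho,A_1],\dots,i[\rho,A_N])^2 .
\end{equation}
It is a companion of Robertson's inequality \cite{Robertson}
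\begin{equation}\label{rob}
\det\{\Cov_\rho(A_h,A_j)\}\ \ge\ \det\Big\{-\frac i2\Tr(\rho[A_h,A_j])\Big\}.
\end{equation}

Only the volume enters (\ref{dyn}). Moreover, the proof in \cite{GII} works with volumes
directly: it expands the determinants into squared minors, weighted by a function of $2N$
eigenvalues. This suggests the following question. {\sl Which volumes decrease under quantum
channels, if they are not required to come from a metric?}

We answer it for volumes that have polynomial square and are defined on the faithful states
of all matrix algebras.
\begin{itemize}
\item For every $N$, the monotone volumes are the suitably invariant polynomials of degree $N$
in one matrix-valued measure whose derivative satisfies a L\"owner condition
(Theorem \ref{main}).
\item For $N=2$ they are parametrized by functions that are operator monotone in each of two
variables. The analogous statement holds for every $N$ if the volume is invariant under
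transposition of direct summands (Theorem \ref{explicit}). The Bures metric is the smallest
monotone metric, but for $N\ge2$ its volume is not the smallest monotone volume
(Corollary \ref{bounds}).
\item A multiplicative sequence of monotone volumes is the Moore determinant of a quaternionic
or split-quaternionic matrix whose real part is a quantum Fisher information matrix
(Theorem \ref{mult}). From $N=3$ on, some of these volumes distinguish a model from its
transpose.
\item Each monotone volume has an optimal uncertainty principle, which involves the matrices on
both sides of (\ref{rob}) and the ratio of the extreme eigenvalues of $\rho$
(Theorem \ref{up}).
\end{itemize}
For $N\ge3$ the general result is a criterion rather than a parametrization. For multiplicative
sequences we determine the form of the volume, but our explicit condition on the coefficients
is only sufficient.

The later work on (\ref{dyn}) that we know of \cite{ACH,GHP,LA} concerns determinants of
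scalar products, and so does the work on volumes of state spaces (see for example \cite{SZ}).
Yamagata \cite{Y2} constructs quadratic forms on tuples of tangent vectors, which depend on an
additional coupling operator. Yamaguchi and Tajima \cite{YT} show that the complex Fisher
matrices $J_s$ of Section \ref{measure} govern the asymptotic conversion of states under a
compact Lie group. The same matrices appear below, although we use no asymptotic theory. We
have not found a classification of monotone volumes in the literature.

Section \ref{prel} contains the definitions, and Section \ref{measure} introduces the measure
attached to a model. The classification theorems are stated in Section \ref{results} and
proved in Section \ref{proofs}. Section \ref{unc} returns to (\ref{dyn}) and (\ref{rob}).
Sections \ref{appA}, \ref{appB} and \ref{appC} supply the auxiliary results, and do not depend
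on the theorems of Sections \ref{results}--\ref{unc}.

\section{Operator monotone functions, models and monotone volumes}\label{prel}

We write $M_{n,sa}$ for the self-adjoint $n\times n$ matrices and ${\cal D}^1_n$ for the
strictly positive density matrices. The operations $\re$, $\im$ and complex conjugation act
entrywise. A {\sl channel} is a completely positive trace preserving map. The class $\cF_{op}$
consists of the operator monotone $f:(0,\infty)\to(0,\infty)$ with $f(1)=1$ and
$f(x)=xf(x^{-1})$. In a basis in which $\rho={\rm diag}(\lambda_1,\dots,\lambda_n)$,
\[
\langle X,Y\rangle_{\rho,f}=\sum_{k,l}\frac{\overline{X_{kl}}\,Y_{kl}}{\lambda_lf(\lambda_k/\lambda_l)},
\qquad
\Vol^f_\rho(X_1,\dots,X_N)^2=\det\{\langle X_h,X_j\rangle_{\rho,f}\}.
\]
The smallest of these metrics is the Bures metric, given by $f_{SLD}(x)=(1+x)/2$. The largest
is given by $f_{RLD}(x)=2x/(1+x)$. We use the following half of Petz's theorem.

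\begin{theorem}[\cite{Petz}]\label{petz}
Let $f>0$ be operator monotone, not necessarily symmetric. If $T$ is a channel and $\rho$,
$T(\rho)$ are faithful, then
$\langle T(Y),T(Y)\rangle_{T(\rho),f}\le\langle Y,Y\rangle_{\rho,f}$ for every complex
matrix $Y$.
\end{theorem}

It is convenient to replace $x\in(0,\infty)$ by $t=(x-1)/(x+1)\in(-1,1)$.

\begin{definition}
$\cS$ is the cone of functions
\[
\varphi(t)=\int_{[-1,1]}\frac{d\gamma(s)}{1+st},\qquad -1<t<1,
\]
where $\gamma$ is a finite positive measure.
\end{definition}

The Taylor coefficients of $\varphi$ give the moments of $\gamma$, so $\gamma$ is unique, even
among signed measures. By L\"owner's integral representation (see \cite{KA}), $\varphi\in\cS$
if and only if $x\mapsto2\varphi(t)/(1+x)$ is nonnegative and operator monotone decreasing.
Thus
\[
\varphi_f(t):=\frac{1+x}{2f(x)}
\]
defines a bijection from the positive operator monotone functions onto $\cS\setminus\{0\}$. It
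sends $\cF_{op}$ onto the even functions with $\varphi(0)=1$. In particular $\varphi_{SLD}=1$
and $\varphi_{RLD}(t)=1/(1-t^2)$. For $\varphi\in\cS$ the integral gives
\begin{equation}\label{harnack}
\frac{\varphi(0)}{1+|t|}\le\varphi(t)\le\frac{\varphi(0)}{1-|t|},
\qquad\text{and}\qquad
\varphi(0)\le\varphi(t)\le\frac{\varphi(0)}{1-t^2}\quad\text{if $\varphi$ is even.}
\end{equation}

A {\sl model} is a pair $(\rho,X)$, where $\rho\in{\cal D}^1_n$ and $X=(X_1,\dots,X_N)$
consists of traceless elements of $M_{n,sa}$. For a real $N\times N$ matrix $L$ put
$(LX)_h=\sum_jL_{hj}X_j$. We always work with squared volumes.

\begin{definition}\label{def}
A {\sl monotone $N$-volume} is a family of real polynomials $X\mapsto W_\rho(X)$, one for each
$n$ and each $\rho\in{\cal D}^1_n$, such that

(i) $W_\rho(LX)=(\det L)^2\,W_\rho(X)$ for every real $L$;

(ii) $W_{T(\rho)}(T(X_1),\dots,T(X_N))\le W_\rho(X)$ for every channel $T$ with $T(\rho)$
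faithful;

(iii) $W_\rho(X)=\det\{\Tr(\rho^{-1}X_hX_j)\}$ if $\rho,X_1,\dots,X_N$ are diagonal.
\end{definition}

No regularity in $\rho$ is assumed, and (iii) only fixes a constant factor
(Remark \ref{norm}). By (i), $W_\rho$ is homogeneous of degree $2N$. By (ii), applied to a
constant channel, $W_\rho\ge0$.

If $\rho$ and all the $X_j$ are block diagonal, we call the blocks $(\sigma,Z)$ the
{\sl summands} of the model. The {\sl mass} of a summand is $\Tr\sigma$, and the summand is
{\sl silent} if $Z=0$. The {\sl product} of two models, with $N$ and $N'$ vectors, is
\[
(\rho\otimes\rho';\ X_1\otimes\rho',\dots,X_N\otimes\rho',\ \rho\otimes X'_1,\dots,\rho\otimes X'_{N'}).
\]

\begin{definition}
A monotone volume is {\sl real} if it does not change when one summand of a model is
transposed. A sequence $(W^{(N)})_{N\ge1}$ of monotone $N$-volumes is {\sl multiplicative} if
the volume of every product model is the product of the volumes of the factors.
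\end{definition}

\section{The measure $\mu$ and its properties}\label{measure}

Let $\cV$ be the real vector space of finite sums $\mu=\sum_t\mu_t\delta_t$, with $t\in(-1,1)$
and $\mu_t\in M_{N,sa}$. Let $\cV_+$ be the cone on which all $\mu_t\ge0$. Put
\[
\hat\mu_t:=\frac{\mu_t+\overline{\mu_{-t}}}2,\qquad
J_s(\mu):=\sum_t\frac{\mu_t}{1+st}\quad(-1\le s\le1).
\]

\begin{definition}
For a model $(\rho,X)$, written in an eigenbasis of $\rho$, set
\[
t_{kl}:=\frac{\lambda_k-\lambda_l}{\lambda_k+\lambda_l},\qquad
z_{kl}:=\sqrt{\frac2{\lambda_k+\lambda_l}}\,\big((X_1)_{kl},\dots,(X_N)_{kl}\big)^T\in\C^N,
\]
\[
\mu(\rho,X):=\sum_{k,l}z_{kl}z_{kl}^*\,\delta_{t_{kl}}\in\cV_+ .
\]
\end{definition}

This does not depend on the eigenbasis, because a pair of spectral projections $\Pi,\Pi'$
contributes a multiple of $\{\Tr(\Pi X_h\Pi'X_j)\}$.

\begin{proposition}\label{prop}
Let $\mu=\mu(\rho,X)$.

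1) $\hat\mu=\mu$ and $\mu(\rho,LX)=L\mu L^T$.

2) $\mu$ is additive over summands. Transposing a summand conjugates its contribution.

3) The measure of a product model is the block diagonal measure $\mu\oplus\mu'$.

4) $\sum_t\varphi_f(t)\mu_t=\{\langle X_h,X_j\rangle_{\rho,f}\}$ for $f\in\cF_{op}$.

5) Each Hermitian matrix $J_s(\mu)$ decreases when a channel is applied to the model.
\end{proposition}

\begin{proof}
Statements 1)--4) are read off from the definition. In 3), the off-diagonal block is
$\{\Tr X_h\Tr X'_j\}\delta_0=0$. For 5), observe that
$c^*J_s(\mu)c=\langle Y,Y\rangle_{\rho,f}$ with $Y=\sum_h\bar c_hX_h$ and
$f(x)=((1+s)x+1-s)/2$, and use Theorem \ref{petz}.
\end{proof}

A {\sl form of degree $N$} on $\cV$ is a function $\Phi(\mu)=\Phi[\mu,\dots,\mu]$, where
$\Phi[\cdot,\dots,\cdot]$ is real, symmetric and $N$-linear. Its derivative is
$d\Phi_\mu(\mu')=N\Phi[\mu',\mu,\dots,\mu]$. Among the measures carried by a given finite set,
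$\cV_+$ has interior points. Hence polynomial identities extend from $\cV_+$ to $\cV$.

\begin{definition}
A form $\Phi$ of degree $N$ is {\sl admissible} if

(a) $\Phi(L\mu L^T)=(\det L)^2\Phi(\mu)$ for real $L$, \ $\Phi(\hat\mu)=\Phi(\mu)$, \ and
$\Phi(I\delta_0)=1$;

(b) for all $\mu\in\cV_+$ and $Q\ge0$, the function $t\mapsto d\Phi_\mu(Q\delta_t)$ belongs to
$\cS$.
\end{definition}

\begin{proposition}\label{order}
Let $\Phi$ be admissible and $\mu,\mu'\in\cV_+$. If $J_s(\mu)\le J_s(\mu')$ for all
$s\in[-1,1]$, then $\Phi(\mu)\le\Phi(\mu')$.
\end{proposition}

\begin{proof}
Fix $\mu''\in\cV_+$, and let $\gamma_Q$ be the measure that represents
$t\mapsto d\Phi_{\mu''}(Q\delta_t)$. By uniqueness, $\gamma_Q$ is additive and positively
homogeneous in $Q\ge0$. Hence $\gamma_Q=\Tr(Q\,\Lambda(\cdot))$ for a measure $\Lambda$ with
positive semidefinite values, and
\[
d\Phi_{\mu''}(\mu'-\mu)=\int\Tr\big((J_s(\mu')-J_s(\mu))\,d\Lambda(s)\big)\ge0 .
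\]
Now integrate along the segment from $\mu$ to $\mu'$.
\end{proof}

\section{Classification theorems for monotone volumes}\label{results}

\begin{theorem}\label{main}
For every $N\ge1$, the formula
\[
W_\rho(X)=\Phi(\mu(\rho,X))
\]
gives a bijection between admissible forms of degree $N$ and monotone $N$-volumes.
\end{theorem}

For $N=1$ the admissible forms are $\mu\mapsto\sum_t\varphi_f(t)\mu_t$ with $f\in\cF_{op}$, and
one recovers Petz's classification.

\begin{definition}
$\cF_N$ is the class of functions $F:(0,\infty)^N\to(0,\infty)$ such that

(i) $F(1,\dots,1)=1$ and $F$ is invariant under permutations;

(ii) $F(x_1,\dots,x_N)=x_1\cdots x_NF(x_1^{-1},\dots,x_N^{-1})$;

(iii) $F$ is operator monotone in each variable, the others being fixed positive numbers.

\noindent For $F\in\cF_N$ define, in an eigenbasis of $\rho$,
\begin{equation}\label{WF}
W^F_\rho(X):=\frac1{N!}\sum_{\alpha,\beta\in\{1,\dots,n\}^N}
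\frac{\big|\det\{(X_h)_{\alpha_j\beta_j}\}\big|^2}
{\lambda_{\beta_1}\cdots\lambda_{\beta_N}\,
F(\lambda_{\alpha_1}/\lambda_{\beta_1},\dots,\lambda_{\alpha_N}/\lambda_{\beta_N})}.
\end{equation}
\end{definition}

Formula (\ref{WF}) is modelled on the expansion in \cite{GII}. For $F=f(x_1)\cdots f(x_N)$ it
is the Cauchy--Binet formula for $(\Vol^f_\rho)^2$.

\begin{theorem}\label{explicit}
1) For every $F\in\cF_N$, $W^F$ is a monotone $N$-volume.

2) The map $F\mapsto W^F$ is a bijection from $\cF_2$ onto the set of all monotone $2$-volumes.

3) For every $N$, it is a bijection from the set of $F\in\cF_N$ with
$F(x_1,\dots,x_N)=x_1F(x_1^{-1},x_2,\dots,x_N)$ onto the set of real monotone $N$-volumes.
\end{theorem}

\begin{corollary}\label{bounds}
Every monotone $2$-volume satisfies
\[
\tfrac12\,\Vol^{SLD}_\rho(X_1,X_2)^2\ \le\ W_\rho(X_1,X_2)\ \le\ 2\,\Vol^{RLD}_\rho(X_1,X_2)^2,
\]
and neither constant can be improved. For every $N\ge2$, some monotone $N$-volume is strictly
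smaller than $(\Vol^{SLD})^2$ on some model.
\end{corollary}

\begin{example}
Let $F(x,y)=(x+y)/2$ and $\rho=(I+t\sigma_z)/2$. Then
$W^F_\rho(\sigma_x/2,\sigma_y/2)=1/(1+t^2)$, whereas the Bures area of these two vectors is $1$.
\end{example}

The volumes that appear in (\ref{dyn}) can now be described without mentioning a metric.

\begin{corollary}\label{char}
The multiplicative sequences of real monotone volumes are exactly the sequences
$W^{(N)}=(\Vol^f)^2$, where $f\in\cF_{op}$ does not depend on $N$.
\end{corollary}

If reality is dropped, quaternions appear. Let $S$ be a real symmetric $N\times N$ matrix, and
let $\Omega_1,\Omega_2,\Omega_3$ be real antisymmetric ones. Denote by
$\Delta^+(S;\Omega_1,\Omega_2,\Omega_3)$ the Moore determinant of the quaternionic Hermitian
matrix $S+{\bf i}\Omega_1+{\bf j}\Omega_2+{\bf k}\Omega_3$ (see Section \ref{appC}). It is a
polynomial, so we may also put
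\[
\Delta^-(S;\Omega_1,\Omega_2,\Omega_3):=\Delta^+(S;\Omega_1,i\Omega_2,i\Omega_3).
\]
This is again a real polynomial, the Moore determinant over the split quaternions. Special
cases are $\Delta^+(S;\Omega,0,0)=\det(S+i\Omega)$ and $\Delta^-(S;0,\Omega,0)=\det(S+\Omega)$.

\begin{theorem}\label{mult}
Let $(W^{(N)})$ be a multiplicative sequence of monotone volumes. There are $f\in\cF_{op}$, odd
functions $v_1,v_2,v_3:(-1,1)\to\R$ and a sign such that, for all $N$,
\begin{equation}\label{moore}
W^{(N)}_\rho(X)=\Delta^\pm\big(\{\langle X_h,X_j\rangle_{\rho,f}\};\Omega_1,\Omega_2,\Omega_3\big),
\qquad \Omega_a:=\sum_tv_a(t)\im\mu(\rho,X)_t .
\end{equation}
Conversely, let $f\in\cF_{op}$, and let $v=(v_1,v_2,v_3)$ be an odd function such that
\begin{equation}\label{ball}
\varphi_f+u\cdot v\in\cS\qquad\text{for all }u\in\R^3\text{ with }|u|\le1 .
\end{equation}
Then (\ref{moore}), with either sign, is a multiplicative sequence of monotone volumes.
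\end{theorem}

We do not claim that (\ref{ball}) is necessary. The exact condition on $v$ is (b).

\begin{corollary}\label{chiral}
A monotone $N$-volume with $W_{\rho^T}(X_1^T,\dots,X_N^T)\ne W_\rho(X)$ for some model exists
if and only if $N\ge3$. In particular, for $N\ge3$ not every monotone volume has the form $W^F$.
\end{corollary}

\section{Proofs of the classification theorems}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\Phi$ be admissible. Then $\Phi(\mu(\rho,X))$ is a polynomial in $X$. Propositions
\ref{prop} and \ref{order} give (i) and (ii). A diagonal model has measure $LL^T\delta_0$,
where $LL^T$ is its Fisher matrix, and this gives (iii). For each $\mu\in\cV_+$ there is a
model with measure $\hat\mu$, namely a standard model of Section \ref{appB}. Hence $W$
determines $\Phi$.

Conversely, let $W$ be a monotone $N$-volume. By Lemma \ref{standard} and Proposition
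\ref{structure}, $W_\rho(X)=\Phi(\mu(\rho,X))$ for a form $\Phi$ of degree $N$ that satisfies
(a). It remains to prove (b), and it suffices to take $Q=zz^*$. Fix $\mu\in\cV_+$ and put
\[
c(x):=\frac2{1+x}\,d\Phi_\mu\big(zz^*\delta_{(x-1)/(x+1)}\big).
\]
We show that $c$ is operator monotone decreasing by adding noise to the state, an idea used for
metrics in \cite{Y1}.

Let $0<B\le B'$ be $k\times k$ matrices, let $\xi\in\C^k$ and let $\eps>0$. Take a standard
model for $\mu$, and choose $\eta>0$ such that $\eta(\Tr B'+1)$ is less than the mass of its
silent summand. Use part of that mass to insert the summand
\[
\sigma=\eta\begin{pmatrix}B&0\\0&1\end{pmatrix},\qquad
Z_j=\sqrt{\eps\eta}\begin{pmatrix}0&z_j\xi\\ \bar z_j\xi^*&0\end{pmatrix}.
\]
Let $b_r$ be the eigenvalues of $B$, let $\xi_r$ be the coordinates of $\xi$ in a corresponding
eigenbasis, and put $t_r=(b_r-1)/(b_r+1)$. The new model has measure
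\[
\hat\mu+\eps\sum_r\frac{2|\xi_r|^2}{1+b_r}\big(zz^*\delta_{t_r}+\overline{zz^*}\delta_{-t_r}\big).
\]
By (a), its volume is
\[
\Phi(\mu)+2\eps\,\xi^*c(B)\xi+O(\eps^2).
\]
A channel can erase $Z$, so $c(B)\ge0$. Another channel turns the model built from $B$ into the
model built from $B'$. It acts as the identity on the summands other than the silent one, and it
moves a fraction of the silent summand into the inserted block, in the form
$\eta((B'-B)\oplus0)$. Letting $\eps\to0$ we obtain $c(B')\le c(B)$. L\"owner's representation
now gives (b).
\end{proof}

Let $D(Q_1,\dots,Q_N)$ be the mixed discriminant, that is, the symmetric $N$-linear form with
$D(Q,\dots,Q)=\det Q$. One has
\[
D(z_1z_1^*,\dots,z_Nz_N^*)=|\det(z_1,\dots,z_N)|^2/N!,
\]
so $D\ge0$ on positive semidefinite matrices.

\begin{proof}[Proof of Theorem \ref{explicit}]
With $t_j=(x_j-1)/(x_j+1)$, put
\[
H(t_1,\dots,t_N):=\frac1{F(x_1,\dots,x_N)}\prod_j\frac{1+x_j}2 .
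\]
Then $F\in\cF_N$ if and only if $H$ is invariant under permutations and under $t\mapsto-t$,
satisfies $H(0)=1$, and belongs to $\cS$ in each variable. (Such an $H$ is strictly positive:
apply (\ref{harnack}) to one variable at a time.) The extra condition in 3) says that $H$ is
even in each variable. Formula (\ref{WF}) becomes $W^F_\rho(X)=\Phi_H(\mu(\rho,X))$, where
\begin{equation}\label{PhiH}
\Phi_H(\mu):=\sum_{t_1,\dots,t_N}H(t_1,\dots,t_N)\,D(\hat\mu_{t_1},\dots,\hat\mu_{t_N}).
\end{equation}

1) The form $\Phi_H$ satisfies (a). For $\mu\in\cV_+$ and $Q\ge0$, the derivative
$d(\Phi_H)_\mu(Q\delta_t)$ is a combination, with nonnegative coefficients, of the functions
$H(\pm t,t_2,\dots,t_N)$. Hence (b) holds.

2) Let $\Phi$ be admissible of degree $2$. Under $Q\mapsto LQL^T$, $L\in SL_2(\R)$, the space
$M_{2,sa}$ is the sum of the absolutely irreducible space of real symmetric matrices and a
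trivial line. So the invariant bilinear forms have the basis $D(Q,Q')$, $D(Q,\overline{Q'})$,
and
\[
2\Phi[Q\delta_t,Q'\delta_{t'}]=H(t,t')D(Q,Q')+H'(t,t')D(Q,\overline{Q'})
\]
for unique functions $H,H'$. The left side is symmetric in its two arguments. By (a) it is also
unchanged when an argument $Q\delta_t$ is replaced by $\overline Q\delta_{-t}$. Therefore
\[
H'(t,t')=H(t,-t'),\qquad H(t,t')=H(t',t)=H(-t,-t').
\]
It follows that $\Phi=\Phi_H$ and $H(0,0)=1$. Now take $z=(1,i)^T$, $Q=zz^*$ and
$Q'=\overline Q$. Then $D(Q,Q')=2$ and $D(Q,\overline{Q'})=0$, so
$d\Phi_{Q'\delta_{t'}}(Q\delta_t)=2H(t,t')$. By (b), $H(\cdot,t')\in\cS$.

3) If $H$ is even in each variable, $\hat\mu$ can be replaced by $\re\mu$ in (\ref{PhiH}). Then
$W^F$ is real, by Proposition \ref{prop}.

Conversely, let $W$ be real. In a standard model for $\mu=\frac12\mu+\frac12\mu\in\cV_+$,
transpose the summands that belong to the second half. This gives $\Phi(\mu)=\Phi(\re\mu)$. By
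Lemma \ref{disc},
\[
\Phi[Q_1\delta_{t_1},\dots,Q_N\delta_{t_N}]=H(t_1,\dots,t_N)\,D(\re Q_1,\dots,\re Q_N)
\]
for a unique function $H$. It is invariant under permutations. By (a) it is even in each
variable and $H(0)=1$. Thus $\Phi=\Phi_H$. Let $e_j$ be the standard basis of $\R^N$ and take
$\mu=\sum_{j\ge2}e_je_j^T\delta_{t_j}$. Then
$d\Phi_\mu(e_1e_1^T\delta_t)=H(t,t_2,\dots,t_N)$, which belongs to $\cS$ by (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{bounds}]
Let $N=2$. The function $H(0,\cdot)\in\cS$ is even, so (\ref{harnack}) gives
\[
\frac12\le\frac{H(0,t')}{1+|t|}\le H(t,t')\le\frac{H(0,t')}{1-|t|}\le\frac2{(1-t^2)(1-t'^2)} .
\]
Inserting this in (\ref{PhiH}) proves both inequalities.

For $N\ge2$, put $z=e_1+ie_2$ and $\mu=zz^*\delta_t+\sum_{j\ge3}e_je_j^T\delta_0$. Then
$\Phi_H(\mu)=H(t,-t,0,\dots,0)$. This equals $1$ for the SLD volume and $(1-t^2)^{-2}$ for the
RLD volume. The functions
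\[
\frac1{1-t_1t_2},\qquad
\frac12\Big[\frac1{(1+t_1)(1-t_2)}+\frac1{(1-t_1)(1+t_2)}\Big]
\]
correspond to elements of $\cF_2$. At $(t,-t)$ they take the values $1/(1+t^2)$ and
$(1+t^2)/(1-t^2)^2$. Letting $t\to1$ shows that the constants are optimal. For the last
assertion, let $H$ be the average of $1/(1-t_ht_j)$ over the pairs $h<j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{char}]
By Proposition \ref{prop}, the volumes $(\Vol^f)^2$ are real and multiplicative. By the same
proposition, a sequence with forms $\Phi_N$ is multiplicative if and only if
\begin{equation}\label{block}
\Phi_{N+N'}(\mu\oplus\mu')=\Phi_N(\mu)\,\Phi_{N'}(\mu')
\end{equation}
for all positive $\mu,\mu'$, and hence for all $\mu,\mu'$. We have
$\Phi_1(\delta_t)=\varphi_f(t)$ for some $f\in\cF_{op}$. If $\Phi_N=\Phi_H$, then
\[
H(t_1,\dots,t_N)=\Phi_N\Big(\sum_je_je_j^T\delta_{t_j}\Big)=\prod_j\varphi_f(t_j).\qedhere
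\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{mult}]
Introduce independent variables $y_t\in\R$ and $w_t\in\R^3$, for $t\in(-1,1)$. To a measure
$\mu$ of any matrix size $N$ attach the homogeneous polynomial of degree $N$
\begin{equation}\label{Pmu}
P_\mu(y,w):=\Delta^+\Big(\sum_ty_t\re\mu_t;\ \Big(\sum_t(w_t)_a\im\mu_t\Big)_{a=1,2,3}\Big).
\end{equation}
Let ${\cal A}$ be the real span of the constants and of all the $P_\mu$. By Proposition
\ref{delta}, $P_\mu P_{\mu'}=P_{\mu\oplus\mu'}$, so ${\cal A}$ is a graded algebra. Its
elements are invariant under simultaneous rotations of the $w_t$. The cases $N=1,2,3$ of the same
proposition show that ${\cal A}$ contains
\[
y_t,\qquad w_t\cdot w_{t'},\qquad \det(w_t,w_{t'},w_{t''}).
\]
These generate all the $SO(3)$-invariant polynomials \cite{Weyl}, so they generate ${\cal A}$.

By Lemma \ref{span}, every linear relation among the $P_\mu$ of degree $N$ also holds among the
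numbers $\Phi_N(\mu)$. Thus $\chi(1)=1$ and $\chi(P_\mu)=\Phi_N(\mu)$ define a linear map
$\chi:{\cal A}\to\R$. By (\ref{block}) it is a homomorphism. We show that it is evaluation at a
point.

First, $\chi(y_t)=\Phi_1(\delta_t)=\varphi_f(t)$ for some $f\in\cF_{op}$. Put
\[
g(t,t'):=\chi(w_t\cdot w_{t'}),\qquad d(t,t',t''):=\chi(\det(w_t,w_{t'},w_{t''})).
\]
Since $\chi$ is a homomorphism, all $4\times4$ minors of the real symmetric kernel $g$ vanish,
and
\begin{equation}\label{dd}
d(t_1,t_2,t_3)\,d(t'_1,t'_2,t'_3)=\det\{g(t_a,t'_b)\}.
\end{equation}
Hence $g(t,t')=\sum_{a=1}^r\epsilon_av_a(t)v_a(t')$, with $r\le3$, signs $\epsilon_a$ and
linearly independent real functions $v_a$. If $r=3$, then (\ref{dd}) with $t'_a=t_a$ forces
$\epsilon_1\epsilon_2\epsilon_3=1$. If $r<3$, add zero functions with suitable signs. After
reordering, the signs are in all cases $(+,+,+)$ or $(+,-,-)$.

Put $\tilde v=(v_1,v_2,v_3)$ in the first case and $\tilde v=(v_1,iv_2,iv_3)$ in the second.
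Then $g(t,t')=\tilde v(t)\cdot\tilde v(t')$, the product being bilinear. The function
$\det(\tilde v(t),\tilde v(t'),\tilde v(t''))$ also satisfies (\ref{dd}), so it equals $d$ up to
one global sign. We remove this sign by changing $v$ into $-v$ if necessary. Now $\chi$ agrees
on the generators with evaluation at $y=\varphi_f$, $w=\tilde v$. This proves (\ref{moore}).

To see that $v$ is odd, take $N=2$ and $Q=i(e_1e_2^T-e_2e_1^T)$. Then
$\Phi_2[Q\delta_t,Q\delta_{t'}]=-g(t,t')$. Since $\overline Q=-Q$, condition (a) gives
$g(-t,t')=-g(t,t')$. By linear independence, each $v_a$ is odd.

For the converse, regard $\Delta^\pm$ as a function of a quaternionic Hermitian matrix, and
identify $\R^3$ with the imaginary quaternions. Put
\[
\Phi_N(\mu):=\Delta^\pm(R),\qquad R:=\sum_t\big(\varphi_f(t)\re\mu_t+v(t)\im\mu_t\big).
\]
Conditions (a) and (\ref{block}) follow from Proposition \ref{delta}, because $\varphi_f$ is
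even and $v$ is odd.

Let $Q\ge0$. For $|u|=1$, the matrix $R_u:=\re Q+u\im Q$ is the image of $Q$ under an embedding
of $\C$ in the quaternions, so $R_u\ge0$. By convexity, $R_u\ge0$ for $|u|\le1$. Condition
(\ref{ball}) implies $|v|\le\varphi_f$, and therefore $R\ge0$ when $\mu\in\cV_+$. By Lemma
\ref{incr}, the affine function
\[
u\mapsto d\Delta^\pm_R(R_u)=:\alpha+\beta\cdot u
\]
is nonnegative on the unit ball. Thus $|\beta|\le\alpha$, and
$d(\Phi_N)_\mu(Q\delta_t)=\alpha\varphi_f(t)+\beta\cdot v(t)$ belongs to $\cS$ by (\ref{ball}).
So $\Phi_N$ is admissible.
\end{proof}

\begin{proof}[Proof of Corollary \ref{chiral}]
Formula (\ref{WF}) is unchanged when the whole model is transposed. This settles $N\le2$. Next
take
\[
\varphi_f(t)=\frac12\int_{-1}^1\frac{ds}{1+st},\qquad
v_a(t)=\frac1{2\sqrt3}\int_{-1}^1\frac{s^{2a-1}\,ds}{1+st},\quad a=1,2,3 .
\]
Condition (\ref{ball}) holds, and the $v_a$ are odd and linearly independent. Use the sign $+$
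in (\ref{moore}). By Proposition \ref{delta}, there is a purely imaginary $\mu\in\cV$ with
$\Phi_3(\mu)=-2\det(v(t),v(t'),v(t''))\ne0$. For this measure
$\Phi_3(\bar\mu)=-\Phi_3(\mu)$. The identity $\Phi_3(\bar\mu)=\Phi_3(\mu)$ therefore fails on
$\cV$, hence on $\cV_+$, hence on some standard model. For $N>3$, take the product with a
diagonal model of nonzero volume.
\end{proof}

\section{Relation with the two uncertainty principles}\label{unc}

For $A\in M_{n,sa}$ write $A_0=A-\Tr(\rho A)I$. The matrices in (\ref{rob}) are
\[
C:=\{\Cov_\rho(A_h,A_j)\}=\{\re\Tr(\rho(A_h)_0(A_j)_0)\},\qquad
\Gamma:=\Big\{-\frac i2\Tr(\rho[A_h,A_j])\Big\}.
\]
Let $m=\lfloor N/2\rfloor$, and define $R_k(C,\Gamma)$ by
\[
\det(C+s\Gamma)=\sum_{k=0}^mR_k(C,\Gamma)\,s^{2k}.
\]
Then $R_0$ is the generalized variance, and for $N=2m$ the coefficient $R_m$ is Robertson's
bound. Put $\theta(\rho):=(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$.

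\begin{theorem}\label{up}
Let $W$ be a monotone $N$-volume with form $\Phi$, and let $0<\theta<1$. There are real numbers
$c_0,\dots,c_m$, depending only on $W$ and $\theta$, such that whenever $\theta(\rho)\le\theta$
\begin{equation}\label{upineq}
W_\rho(i[\rho,A_1],\dots,i[\rho,A_N])\ \le\
(2\theta)^{2N}\,\Phi\big((C+i\Gamma/\theta)\delta_\theta\big)=\sum_{k=0}^mc_kR_k(C,\Gamma).
\end{equation}
Every pair $(C,\Gamma)$ that occurs with $\theta(\rho)\le\theta$ also occurs on $\C^{2N}$, with
$\theta(\rho)=\theta$ and with equality in (\ref{upineq}).
\end{theorem}

\begin{proof}
Let $a_{kl}\in\C^N$ be the vector of the $(k,l)$ entries of the matrices $(A_j)_0$, and put
$B_{kl}=\frac12(\lambda_k+\lambda_l)a_{kl}a_{kl}^*\ge0$. Let $\mu$ be the measure of the model
on the left of (\ref{upineq}). Then
\[
C=\sum_{k,l}B_{kl},\qquad i\Gamma=\sum_{k,l}t_{kl}B_{kl},\qquad
\mu=4\sum_{k,l}t_{kl}^2B_{kl}\,\delta_{t_{kl}} .
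\]
Since $|t_{kl}|\le\theta$, the matrix $Q:=C+i\Gamma/\theta$ is positive semidefinite. (For $N=2$
this is the spectral sharpening of Robertson's inequality in \cite{KMY}.) The function
$t^2/(1+st)$ has second derivative $2/(1+st)^3>0$, so for $|t|\le\theta$
\[
\frac{t^2}{1+st}\le\frac{1+t/\theta}2\cdot\frac{\theta^2}{1+s\theta}
+\frac{1-t/\theta}2\cdot\frac{\theta^2}{1-s\theta}.
\]
Hence $J_s(\mu)\le J_s(\mu')$ for $\mu'=2\theta^2(Q\delta_\theta+\overline Q\delta_{-\theta})$.
Proposition \ref{order} and (a) give the inequality.

By Lemma \ref{span}, $\Phi(Q\delta_\theta)$ is a fixed linear combination of values of
$P_{Q\delta_\theta}$. By Proposition \ref{delta},
\[
P_{Q\delta_\theta}(y,w)=\sum_ky_\theta^{N-2k}(-w_\theta\cdot w_\theta)^k\,R_k(\re Q,\im Q).
\]
This gives the numbers $c_k$, after taking real parts.

Finally write $Q=\sum_{r=1}^Nq_rq_r^*$, and take
\[
\rho=\bigoplus_{r=1}^N\frac1{2N}\begin{pmatrix}1+\theta&0\\0&1-\theta\end{pmatrix},\qquad
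A_j=\bigoplus_{r=1}^N\sqrt N\begin{pmatrix}0&(q_r)_j\\ \overline{(q_r)_j}&0\end{pmatrix}.
\]
These data have the same $Q$, hence the same $C$ and $\Gamma$, and for them $\mu=\mu'$.
\end{proof}

\begin{example}
For $W=(\Vol^f)^2$ the right side of (\ref{upineq}) is $(4\theta^2\varphi_f(\theta))^N\det C$.
If $f(0)>0$, the factor $4\theta^2\varphi_f(\theta)$ increases to $2/f(0)$ as $\theta\to1$, and
one obtains (\ref{dyn}). The matrix $\Gamma$ does not appear, and the same is true for every
real volume.
\end{example}

For a suitable volume that is not real, the dynamical term can be added to Robertson's term.

\begin{corollary}
Let $N=2m$ and $F(x)=2^{-N}\big[\prod_j(x_j+1)+(-1)^m\prod_j(x_j-1)\big]$. Then $F\in\cF_N$, and
if $\theta=\theta(\rho)>0$,
\[
\det C\ \ge\ \det\Gamma+\frac{1-\theta^{2N}}{(2\theta)^{2N}}\,
W^F_\rho(i[\rho,A_1],\dots,i[\rho,A_N]).
\]
Equality is attained for every triple $(\theta,C,\Gamma)$ that occurs.
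\end{corollary}

\begin{proof}
Here $H(t)=1/(1+(-1)^mt_1\cdots t_N)$, which has the properties listed in the proof of Theorem
\ref{explicit}. For $\epsilon\in\{\pm1\}^N$,
\[
H(\theta\epsilon)=\frac{1-(-1)^m\theta^N\epsilon_1\cdots\epsilon_N}{1-\theta^{2N}} .
\]
Expanding the mixed discriminant, we find
\[
\Phi_H(Q\delta_\theta)=2^{-N}\sum_\epsilon H(\theta\epsilon)\,
D\Big(C+\frac{i\epsilon_1\Gamma}\theta,\dots,C+\frac{i\epsilon_N\Gamma}\theta\Big)
=\frac{\det C-\det\Gamma}{1-\theta^{2N}} .\qedhere
\]
\end{proof}

\section{Appendix A: moments}\label{appA}

Fix a monotone $N$-volume $W$. Extend $W_\rho$ to tuples with nonzero traces by replacing $X_j$
with $X_j-\rho\Tr X_j$. Properties (i) and (ii) are preserved. Each of the following operations
can be performed, and undone, by a channel. They therefore leave $W$ unchanged.

\smallskip
(E1) Permuting summands, or conjugating one of them by a unitary.

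(E2) Splitting $(\sigma,Z)$ into $(p\sigma,pZ)\oplus((1-p)\sigma,(1-p)Z)$, where $0<p<1$.

(E3) Replacing a silent summand by another silent summand of the same mass.

\begin{lemma}\label{apriori}
For fixed $n$, $W_\rho(X)$ is jointly continuous in $(\rho,X)$. Moreover
\[
0\le W_\rho(X)\le N^N\prod_j\Tr(X_j\rho^{-1}X_j).
\]
\end{lemma}

\begin{proof}
Subtracting $\rho\Tr X_j$ does not increase $\Tr(X_j\rho^{-1}X_j)$, so we may assume that $X$ is
traceless. If $\rho'\ge(1-\eps)\rho$, the channel
$Y\mapsto(1-\eps)Y+(\rho'-(1-\eps)\rho)\Tr Y$ gives $(1-\eps)^{2N}W_{\rho'}(X)\le W_\rho(X)$.
Exchanging $\rho$ and $\rho'$ gives continuity in $\rho$. Joint continuity follows, because
$W_\rho$ is a polynomial of fixed degree.

For the bound we use Matsumoto's reverse estimation \cite{Matsumoto}. Let
$\rho^{-1/2}X_j\rho^{-1/2}=\sum_b\ell_{jb}\Pi_{jb}$ be the spectral decomposition. Consider the
diagonal model indexed by the pairs $(j,b)$, with probabilities $p_{jb}=\Tr(\rho\Pi_{jb})/N$,
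whose $h$-th vector has entries $N\delta_{hj}\ell_{jb}p_{jb}$. Its Fisher matrix is diagonal,
with entries $N\Tr(X_j\rho^{-1}X_j)$. The channel that prepares
$\rho^{1/2}\Pi_{jb}\rho^{1/2}/\Tr(\rho\Pi_{jb})$ from $(j,b)$ maps it onto $(\rho,X)$. Now apply
(ii) and (iii).
\end{proof}

Fix a summand $(\sigma,Z)$, which may be absent, and a $k\times k$ matrix $\tau>0$ with
$\Tr\sigma+\Tr\tau=1$. For a finitely supported probability measure $\nu=\sum_ap_a\delta_{Y_a}$
on the real vector space $(M_{k,sa})^N$, let $\Psi(\nu)$ be the volume of
\[
(\sigma,Z)\oplus\bigoplus_a(p_a\tau,p_aY_a).
\]
By (E1) and (E2), this is well defined even if the $Y_a$ are listed with repetitions. Put
$m_j(\nu):=\int Y^{\otimes j}d\nu(Y)$, the tensor powers being taken over $\R$.

\begin{proposition}\label{moments}
$\Psi(\nu)$ is a polynomial in $m_1(\nu)$ and $m_2(\nu)$.
\end{proposition}

\begin{proof}
{\sl Step 1: $\Psi$ is a polynomial in $m_1,\dots,m_{2N}$.} Let $r\ge2N$. The function
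$\Psi(\frac1r\sum_{a=1}^r\delta_{Y_a})$ is a homogeneous polynomial of degree $2N$, symmetric in
the vectors $Y_1,\dots,Y_r$. Consider the power sums $\sum_aq(Y_a)$, where $q$ is a nonconstant
monomial in the coordinates. Their products of total degree $2N$ form a basis of the space of
such polynomials. Indeed, they have at most $r$ factors, and so they are related to the
symmetrized monomials by an invertible triangular matrix.

Hence $\Psi=P_r(m_1,\dots,m_{2N})$ on these measures, for a unique polynomial $P_r$ of weight
$2N$, where $m_j$ has weight $j$. Repeating each point $r'$ times and using uniqueness gives
$P_{rr'}=P_r$. So $P:=P_r$ does not depend on $r$. Thus $\Psi=P(m_1,\dots,m_{2N})$ for rational
weights, and by Lemma \ref{apriori} for all weights.

{\sl Step 2: higher moments do not occur.} By Lemma \ref{apriori} there is a constant $\kappa$
such that
\[
0\le\Psi(\nu)\le\kappa\Big(1+\int|Y|^2d\nu\Big)^N\qquad\text{for all }\nu .
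\]
Let $j$ be the largest index such that $P$ depends on $m_j$, and suppose that $j\ge3$. For given
$\nu$, $Y$ and $s>0$, put
\[
\nu_\eps=(1-\eps)\nu+\eps\,\delta_{(s/\eps)^{1/j}Y}.
\]
As $\eps\to0$, the moments of order less than $j$ tend to those of $\nu$, while
$m_j(\nu_\eps)\to m_j(\nu)+sY^{\otimes j}$. Therefore the polynomial
\[
s\mapsto P\big(m_1(\nu),\dots,m_{j-1}(\nu),m_j(\nu)+sY^{\otimes j}\big)
\]
is bounded for $s>0$, and so it is constant. The tensors $Y^{\otimes j}$ span the symmetric
tensors. Hence the derivative of $P$ with respect to $m_j$ vanishes at every moment vector.
These vectors form a convex set with nonempty interior, because distinct monomials are linearly
independent. Thus $P$ does not depend on $m_j$, a contradiction.
\end{proof}

\begin{remark}\label{norm}
Step 1 does not use condition (iii) of Definition \ref{def}. Take $\tau=1$, with $(\sigma,Z)$
absent and $m_1=0$. We obtain all diagonal models, and $m_2$ is the Fisher matrix. By (i) and
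the first fundamental theorem recalled in Section \ref{appC}, $P$ is a combination of complete
contractions of the symmetric tensors $m_j$ with two Levi-Civita symbols. A tensor of order at
least $3$ has two indices in the same symbol, and contributes zero. So $W=c\det m_2$ on diagonal
models, in agreement with \cite{SAJL}. If $c=0$, the proof of Lemma \ref{apriori} gives $W=0$.
Hence every nonzero family satisfying (i) and (ii) is a positive multiple of a monotone volume.
\end{remark}

\section{Appendix B: the form $\Phi$}\label{appB}

We keep the monotone $N$-volume $W$. For $t\in(-1,1)$, $z\in\C^N$ and $p>0$ define the summand
\[
q(t,z,p):=(p\rho_t,\sqrt p\,Y(z)),\qquad
\rho_t:=\frac12\begin{pmatrix}1+t&0\\0&1-t\end{pmatrix},\quad
Y(z)_j:=\frac12\begin{pmatrix}0&z_j\\ \bar z_j&0\end{pmatrix}.
\]
It is unitarily equivalent to $q(t,iz,p)$ and to $q(-t,\bar z,p)$. For real $z$, the summand
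$q(0,z,p)$ is unitarily equivalent to a diagonal summand with Fisher matrix $zz^T$.

\begin{definition}
Let $\mu\in\cV_+$. Write $\mu=\sum_az_az_a^*\delta_{t_a}$, and choose $p_a>0$ with
$\sum_ap_a<1$. The direct sum of the $q(t_a,z_a,p_a)$ and of a silent summand of mass
$1-\sum_ap_a$ is called a {\sl standard model} for $\mu$. Its measure is $\hat\mu$.
\end{definition}

\begin{lemma}\label{standard}
All standard models for $\mu$ have the same volume $\Phi(\mu)$. The function $\Phi$ extends to a
form of degree $N$ on $\cV$ that satisfies (a).
\end{lemma}

\begin{proof}
Fix $t$, and collect the qubit summands with $t_a\ne t$ into $(\sigma,Z)$. Put
$\pi=1-\Tr\sigma$ and $\tau=\pi\rho_t$. By (E3) we may take the silent summand proportional to
$\rho_t$. The volume is then $\Psi(\nu)$, where $\nu$ gives weight $p_a/\pi$ to the point
$\pi Y(z_a)/\sqrt{p_a}$ for each $a$ with $t_a=t$, and the remaining weight to $0$.

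By (E1) and (E2), we may average $\nu$ over the substitutions $z\mapsto i^kz$, $k=0,1,2,3$. The
averages of $z$ and of $zz^T$ then vanish. So $m_1=0$, and $m_2$ is determined by
\[
\pi\sum_{a:\,t_a=t}z_az_a^*=\pi\mu_t .
\]
By Proposition \ref{moments}, the decomposition of $\mu_t$ and the corresponding weights can be
changed without changing the volume. Any two standard models for $\mu$ are joined by finitely
many such changes, if one first makes all the weights small. This proves the first assertion.

With the weights fixed, $\Phi(\sum_au_a^2z_az_a^*\delta_{t_a})$ is a homogeneous polynomial of
degree $2N$ in the real variables $u_a$, and it is even in each of them. Therefore
$\Phi(\sum_as_az_az_a^*\delta_{t_a})$ is a homogeneous polynomial of degree $N$ in the
$s_a\ge0$, for every finite list of atoms $z_az_a^*\delta_{t_a}$.

Consider the measures carried by a fixed finite set, and choose a basis of this space made of
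atoms. On the cone that the basis generates, $\Phi$ agrees with a form $\Phi_0$. If further
atoms are added to the list, then $\Phi$ and $\Phi_0$ give two polynomials in $s$ that agree on
an open set. So $\Phi=\Phi_0$ on all positive measures carried by the finite set. The forms
$\Phi_0$ are compatible with one another, and they define the extension.

Condition (a) follows from (i), from (iii), and from the unitary equivalences noted above.
\end{proof}

\begin{proposition}\label{structure}
$W_\rho(X)=\Phi(\mu(\rho,X))$ for every model.
\end{proposition}

\begin{proof}
Let $\rho$ be diagonal. Write $X=X^0+\sum_{k<l}X^{kl}$, where $X^0$ is the diagonal part and
$X^{kl}$ contains the entries $(k,l)$ and $(l,k)$. We use $\Psi$ with $\tau=\rho$ and with
$(\sigma,Z)$ absent, so that $W_\rho(X)=\Psi(\delta_X)$. For small $\eps>0$ put
\[
\nu_\eps:=\pi_\eps\,\delta_{X^0}+\eps\sum_{k<l}\delta_{X^{kl}/\sqrt\eps},\qquad
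\pi_\eps:=1-\eps\binom n2 .
\]

By (E1) and (E2), $\Psi$ is unchanged when a measure is averaged over conjugation by the
diagonal unitaries with entries $u_k\in\{\pm1,\pm i\}$. The average of $u_k\bar u_l$ vanishes
unless $k=l$. The average of $u_k\bar u_lu_{k'}\bar u_{l'}$ vanishes unless $k=l$ and $k'=l'$,
or $k=l'$ and $l=k'$. After averaging, therefore, $\delta_X$ has first moment $X^0$, and its
second moment has no cross terms between $X^0$ and the various $X^{kl}$. It follows that the
first two moments of the averaged $\nu_\eps$ converge to those of the averaged $\delta_X$. By
Proposition \ref{moments},
\[
W_\rho(X)=\lim_{\eps\to0}\Psi(\nu_\eps).
\]

We now identify the model that defines $\Psi(\nu_\eps)$. Up to a silent part, its summand
$(\eps\rho,\sqrt\eps X^{kl})$ is $q(t_{kl},\sqrt2z_{kl},\eps(\lambda_k+\lambda_l))$. The
remaining summand $(\pi_\eps\rho,\pi_\eps X^0)$ is diagonal, has traceless vectors, and has
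Fisher matrix $\pi_\eps\sum_kz_{kk}z_{kk}^T$.

Apply Proposition \ref{moments} again, this time with the $1\times1$ matrix $\tau=\pi_\eps$ and
with all the other summands as $(\sigma,Z)$. A diagonal summand of mass $\pi_\eps$ with
traceless vectors has $m_1=0$, and $m_2$ is $\pi_\eps$ times its Fisher matrix. So we may
replace ours by the summands $q(0,\sqrt{\pi_\eps}z_{kk},p_k)$, with small $p_k$, together with a
silent one. The result is a standard model, and
\[
\Psi(\nu_\eps)=\Phi\Big(\pi_\eps\sum_kz_{kk}z_{kk}^*\delta_0+2\sum_{k<l}z_{kl}z_{kl}^*\delta_{t_{kl}}\Big).
\]
As $\eps\to0$, the argument tends to a measure $\mu$ with $\hat\mu=\mu(\rho,X)$. Since
$\Phi(\mu)=\Phi(\hat\mu)$, the proof is complete.
\end{proof}

\section{Appendix C: the function $\Delta$}\label{appC}

We use the first fundamental theorem for $SL_N$ in the following form \cite{Weyl}. An
$SL_N$-invariant multilinear function of $2N$ vectors of $\R^N$ is a linear combination of
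products of two $N\times N$ determinants, among which the vectors are distributed. An
$N$-linear form in matrices $Q_a$ becomes a multilinear function of $2N$ vectors on putting
$Q_a=x_a{x'_a}^{T}$.

\begin{lemma}\label{disc}
An $N$-linear form on real symmetric $N\times N$ matrices that is invariant under
$S_a\mapsto LS_aL^T$, $L\in SL_N(\R)$, is a multiple of $D$.
\end{lemma}

\begin{proof}
Symmetrize each product of two determinants in every pair $x_a,x'_a$. If some pair lies in one
determinant, the result is zero. All the other products give the same function, up to sign.
\end{proof}

Let $\Theta_1,\Theta_2,\Theta_3$ be the usual traceless anti-Hermitian $2\times2$ matrices that
represent ${\bf i},{\bf j},{\bf k}$, and let
$E=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The matrices $E\Theta_a$ form a
basis of the complex symmetric $2\times2$ matrices. Dyson's formula \cite{Dyson} for the Moore
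determinant, which may be taken as its definition, is
\begin{equation}\label{pf}
\Delta^+(S;\Omega_1,\Omega_2,\Omega_3)=\Pf\Big(S\otimes E+\sum_a\Omega_a\otimes E\Theta_a\Big).
\end{equation}
Its square is the determinant of $S\otimes I+\sum_a\Omega_a\otimes\Theta_a$. The quaternionic
matrix is positive precisely when this complex Hermitian matrix is.

\begin{proposition}\label{delta}
1) $\Delta^+(I;0,0,0)=1$. The function $\Delta^+$ is multiplied by $(\det L)^2$ under congruence
by a real $L$, and it is multiplicative on block diagonal matrices.

2) $\Delta^+$ is invariant under $SO(3)$ acting on $(\Omega_1,\Omega_2,\Omega_3)$. Both
$\Delta^+$ and $\Delta^-$ are real, and $\Delta^+(S;\Omega,0,0)=\det(S+i\Omega)$.

3) Put $q_{hj}=((\Omega_a)_{hj})_a\in\R^3$. For $N=1$, $\Delta^+=S$. If $S=0$, then
$\Delta^+=-|q_{12}|^2$ for $N=2$, and $\Delta^+=-2\det(q_{12},q_{23},q_{31})$ for $N=3$.
\end{proposition}

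\begin{proof}
Recall that $\Pf(BKB^T)=\det B\,\Pf K$, and that the Pfaffian is multiplicative on blocks.
Taking $B=L\otimes I$ gives 1). Taking $B=I\otimes U^T$ with $U\in SU(2)$ gives the invariance
in 2). The square of $\Delta^+$ is positive near $(I;0,0,0)$, so $\Delta^+$ is a real
polynomial. It is even in the pair $(\Omega_2,\Omega_3)$, so $\Delta^-$ is real too. The last
formula in 2) follows by comparing squares, and 3) by expanding (\ref{pf}).
\end{proof}

The next lemma explains why quaternions occur. It is an instance of the skew duality between
$GL_N$ and $GL_2$ (see \cite{Howe}).

\begin{lemma}\label{span}
Let $\Phi$ be a form of degree $N$ with $\Phi(L\mu L^T)=\Phi(\mu)$ for $L\in SL_N(\R)$. On the
measures carried by a fixed finite set, $\Phi$ is a finite complex linear combination of the
functions $\mu\mapsto P_\mu(y,w)$ defined in (\ref{Pmu}), with complex $y$ and $w$.
\end{lemma}

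\begin{proof}
For a complex $N\times N$ matrix $Q$ and a complex $2\times2$ matrix $b$, put
\[
K(Q,b):=\tfrac12(Q\otimes b-Q^T\otimes b^T).
\]
As $y_t,w_t$ range over complex values, $b_t:=y_tE-i\sum_a(w_t)_aE\Theta_a$ ranges over all
$2\times2$ matrices. By (\ref{pf}),
\[
P_\mu(y,w)=\Pf\Big(\sum_tK(\mu_t,b_t)\Big).
\]
Let $\Pf[\cdot,\dots,\cdot]$ be the polarization of the Pfaffian. Polarizing in $(b_t)_t$, we
see that each function
\[
\mu\mapsto\Pf[K(\mu_{t_1},b_1),\dots,K(\mu_{t_N},b_N)]
\]
is a linear combination of the required kind. Since
$\Phi(\mu)=\sum_{t_1,\dots,t_N}\Phi[\mu_{t_1}\delta_{t_1},\dots,\mu_{t_N}\delta_{t_N}]$, it
suffices to show that the forms $\Pf[K(Q_1,b_1),\dots,K(Q_N,b_N)]$ span the invariant
$N$-linear forms in $Q_1,\dots,Q_N$.

Extend such forms complex linearly to all matrices, and take $Q_a=x_a{x'_a}^T$ and
$b_a=\xi_a{\xi'_a}^T$. The polarized Pfaffian is then a nonzero constant times
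\[
\det(x_1\otimes\xi_1,\,x'_1\otimes\xi'_1,\,\dots,\,x_N\otimes\xi_N,\,x'_N\otimes\xi'_N).
\]
Choose $N$ of the vectors $\xi_a,\xi'_a$ equal to $(1,0)^T$ and the other $N$ equal to
$(0,1)^T$. Up to sign, we obtain any prescribed product of two $N\times N$ determinants. The
first fundamental theorem completes the proof.
\end{proof}

\begin{lemma}\label{incr}
If $R,R'\ge0$ are quaternionic Hermitian matrices, then $d\Delta^\pm_R(R')\ge0$.
\end{lemma}

\begin{proof}
By continuity we may assume $R>0$. Associate with $R$ the Hermitian matrices
\[
A=S\otimes I+\Omega_1\otimes\Theta_1,\qquad B=\Omega_2\otimes\Theta_2+\Omega_3\otimes\Theta_3,
\]
and associate $A',B'$ with $R'$ in the same way. Conjugation by $I\otimes\Theta_1$ fixes $A$
and changes the sign of $B$. Hence $A\pm B>0$ and $A'\pm B'\ge0$.

Put $Z=A+B$ for the sign $+$ and $Z=A+iB$ for the sign $-$, and define $Z'$ likewise. In both
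cases $Z$ is invertible and $\Delta^\pm(R)^2=\det Z$. The positive definite cone is connected,
so $\Delta^\pm(R)>0$. Therefore
\[
d\Delta^\pm_R(R')=\tfrac12\Delta^\pm(R)\Tr(Z^{-1}Z'),
\]
and the trace is real. For the sign $+$ it is clearly nonnegative.

For the sign $-$, write $Z^{-1}=Z^{-1}Z^*(Z^{-1})^*=\tilde A-i\tilde B$, where
$\tilde A=Z^{-1}A(Z^{-1})^*$ and $\tilde B=Z^{-1}B(Z^{-1})^*$. Then
$\tilde A\pm\tilde B\ge0$, and
\begin{align*}
\Tr(Z^{-1}Z')&=\Tr(\tilde AA')+\Tr(\tilde BB')\\
&=\tfrac12\Tr\big((\tilde A+\tilde B)(A'+B')\big)+\tfrac12\Tr\big((\tilde A-\tilde B)(A'-B')\big)\ge0 .\qedhere
\end{align*}
\end{proof}

\end{document}
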